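# Online Submodular Set Cover Against the Best Adaptive Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online submodular set cover when each question may depend on the answers to earlier ones. Answers are drawn from a fixed prior. In every round an adversary chooses an adaptive submodular objective, which is revealed only after the round. We give a polynomial time algorithm whose total cover time is within a factor $O(1+\ln 1/\epsilon)$ of that of the best decision tree in hindsight, where $\epsilon$ is the granularity of the objectives. Up to a constant, this ratio is the best possible even offline. With $n$ questions it is reached after $n^{2+\xi}$ rounds, for any fixed $\xi>0$, whatever the size of the tree or the number of possible answers. This resolves, for adaptive submodular objectives, the problem of adaptive strategies left open by Guillory and Bilmes. We also treat targets chosen adversarially from a finite hypothesis class.

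## 1 Problem

A clinic tests each patient until it has enough evidence to act. The patients come from a stable population, but what counts as enough evidence changes from case to case and is clear only afterwards. Guillory and Bilmes [1] model repeated active learning of this kind as online submodular set cover, and compete with the best fixed order of tests. They leave adaptive strategies, in the sense of [2, 3], as an open problem. The difference matters: with $n$ tests, the best order can cost $\Omega(n)$ times as much as the best adaptive strategy (Section 5).

Let $V$ be a set of $n\ge2$ questions, $\Sigma$ a finite set of answers, and $P$ a prior on $\Sigma^V$. For $x$ in the support of $P$ and $S\subseteq V$, the *history* $x_S$ is the set of pairs $(v,x_v)$ with $v\in S$. For a function $F$ on histories and $X\sim P$, define
$$\Delta_F(v\mid\psi)\triangleq\mathbb E\big[F(\psi\cup\{(v,X_v)\})-F(\psi)\ \big|\ \psi\subseteq X\big].$$
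Following [2, 4], we call $F$ an *objective* if it satisfies three conditions.

* It is monotone, with $F(\emptyset)=0$ and $F(x_V)=1$ for all $x$ in the support.
* It takes no value in $(1-\epsilon,1)$.
* It is *adaptive submodular*: $\Delta_F(v\mid\psi)\ge\Delta_F(v\mid\psi')$ whenever $\psi\subseteq\psi'$.

Examples include stochastic set cover, submodular cover with independent answers, and version space reduction under a uniform prior. We write $\Gamma\triangleq\lceil1+\ln(1/\epsilon)\rceil$.

A *strategy* $\pi$ is a decision tree, and $\pi_i(x)$ is the set of the first $i$ questions it asks when the answers are $x$. Its loss is the cover time
$$\ell(F,\pi,x)\triangleq\min\{i:F(x_{\pi_i(x)})=1\},\qquad \ell(F,\pi)\triangleq\mathbb E\,\ell(F,\pi,X).$$
For a randomized strategy the expectation includes its coins.

An adversary fixes objectives $F^1,\dots,F^T$. In round $t$ the learner chooses a randomized strategy $\pi^t$, which is run on a fresh draw from $P$ until $F^t$ is covered. During the round the learner sees only the answers. Afterwards it receives oracles for $F^t$ and $\Delta_{F^t}$. It knows $\epsilon$ and needs no other access to $P$. The case $|\Sigma|=1$ is the full information problem of [1].

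Let $\pi^*$ minimize $\sum_t\ell(F^t,\pi)$ over all decision trees, and let $\mathrm{OPT}$ be this minimum. Our main result, Theorem 3, is an efficient algorithm with
$$\sum_t\ell(F^t,\pi^t)\le C_\xi\,\Gamma\,\big(\mathrm{OPT}+n^{2+\xi}\big).\tag{1}$$
Since $\mathrm{OPT}\ge T$, the additive term is dominated after $n^{2+\xi}$ rounds. The tree $\pi^*$ may have exponentially many nodes, almost none of which have been visited by then.

## 2 Background and Related Work

The offline problem is well understood. Azar and Gamzu [5] approximate the best order for a known collection of objectives within $O(\Gamma)$, by maximizing residual gains greedily. Im et al. [6] obtain this ratio against adaptive strategies when answers are independent. Al-Thani et al. [4] prove the ratio $4(1+\ln1/\epsilon)$ for adaptive submodular objectives. Explicitly listed priors are treated in [7, 8].

Online results for adversarial objectives, including [1, 9, 10, 11, 12], compete with a fixed set or a fixed order, in some cases with adaptive stopping. The reduction of Kakade et al. [13] could be applied to decision trees, but it needs a linear representation of the loss, whose dimension is exponential here. Another line of work learns adaptive strategies for a single known objective when the answers have an unknown product distribution [14, 15, 16]. There the environment is stationary. We know of no earlier efficient algorithm that competes with all adaptive strategies on an adversarial sequence of objectives, even for independent answers.

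We borrow several ideas.

* The learner of Lemma 3 is a variant of known methods for following experts with few commitments or switches [17, 18], and of rounding in online set cover [19].
* Gupta et al. [20] analyze random order set cover by showing that each step either covers or learns about the optimum. Theorem 1 has this character, but holds in adversarial order.
* Trees of learners over time intervals appear in work on swap regret [21, 22]. Averaging over time scales appears in selective prediction [23].
* Comparing tails of cover times at geometrically spaced budgets follows [6].

Our contribution is a way to train on past objectives *using the answers of the current round*, while asking only a constant factor more questions than the offline guarantee allows.

## 3 Offline Analysis

The conversion used in [1, 9] assigns one experts algorithm to each position of the list. Assigning one to each node of a decision tree fails, because a node may never recur. For any fixed $x$, however, $\pi^*$ is just a list. We can therefore try to learn this list by replaying the past rounds as though they had all produced the present answers $x$.

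The obstacle is that $x$ is unknown. To replay a round we must ask, and pay for, the questions that round would have asked. In this section we treat $x$ as given and build a procedure in which each round depends on few of its coordinates. Section 4 shows that the procedure can be run online.

Define the expected residual gain
$$\delta(F,\psi,v)\triangleq\frac{\Delta_F(v\mid\psi)}{1-F(\psi)}\in[0,1],$$
with $\delta=0$ when $F(\psi)=1$. We need two known facts, whose short proofs we include.

**Lemma 1** ([5]). *For histories $\psi_0\subseteq\psi_1\subseteq\cdots$, the relative increases $\frac{F(\psi_i)-F(\psi_{i-1})}{1-F(\psi_{i-1})}$, taken over all $i$ with $F(\psi_{i-1})<1$, sum to at most $1+\ln(1/\epsilon)$.*

*Proof.* A step that reaches $1$ contributes $1$. Any other step contributes at most $\ln\frac{1-F(\psi_{i-1})}{1-F(\psi_i)}$, and these terms telescope to at most $\ln(1/\epsilon)$. $\square$

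**Lemma 2** ([2, 4]). *If $F(\psi)<1$, then for every decision tree $\pi$ and every $k\le n$,*
$$\mathbb E\Big[\sum_{v\in\pi_k(X)}\delta(F,\psi,v)\ \Big|\ \psi\Big]\ge\Pr[\ell(F,\pi,X)\le k\mid\psi].$$

*Proof.* Run $\pi$ on $X\sim P(\cdot\mid\psi)$. Let $v_i$ be its $i$th question and let $\psi_i=\psi\cup X_{\pi_i(X)}$. Then
$$\mathbb E[F(\psi_k)-F(\psi)]=\mathbb E\sum_{i\le k}\Delta_F(v_i\mid\psi_{i-1})\le\mathbb E\sum_{i\le k}\Delta_F(v_i\mid\psi).$$
By monotonicity the left side is at least $(1-F(\psi))\Pr[\ell(F,\pi,X)\le k\mid\psi]$. $\square$

Our building block is a *committing learner*. It has a starting distribution $w$ on $V$ with full support, positive integer parameters $k$ and $q$, and a length $d\ge qk$. Its rate is $\eta=qk/d$. At step $a=1,\dots,d$ it outputs a set $R^a\subseteq V$ and then receives gains $g^a\in[0,1]^V$.

The learner keeps weights $W^a$, starting from $W^1=w$. Let $Z^a=\sum_vW^a(v)$ and $p^a=W^a/Z^a$. It is *awake* at step $a$ if $Z^a<2^q$, in which case it sets
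$$W^{a+1}(v)=W^a(v)(1+\eta g^a(v)).$$
Otherwise it is *asleep* and its weights do not change. Its *final distribution* is $p^{d+1}$.

To define the outputs, divide $[0,1)$ into intervals of length $w(v)$, labelled $v$. Whenever a weight grows, append an interval with that label whose length is the increment. At step $a$ the labelled region is $[0,Z^a)$, and label $v$ occupies length $W^a(v)$. The learner's coins are $q$ independent points, the $h$th uniform in $[0,2^h)$. The output $R^a$ is the set of labels of the points lying in $[0,Z^a)$. Thus
$$R^1\subseteq\dots\subseteq R^d,\qquad|R^d|\le q,$$
and for a given sequence of gains the weights do not depend on the coins.

**Lemma 3.** *Fix the gains. With sums taken over awake steps:*

*(a) At an awake step, $\mathbb E\max_{v\in R^a}g^a(v)\ge\frac12\langle p^a,g^a\rangle$, where $\max\emptyset=0$.*

*(b) For every $v$, $\ \ln\frac{p^{d+1}(v)}{w(v)}\ge\eta\sum_a\big(\frac12g^a(v)-\langle p^a,g^a\rangle\big)$.*

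*(c) The number of asleep steps is at most $2k\sum_a\langle p^a,g^a\rangle$.*

*Proof.* For (a), choose $h\le q$ with $2^{h-1}\le Z^a<2^h$. The $h$th point lies in $[0,Z^a)$ and has label $v$ with probability $W^a(v)/2^h\ge p^a(v)/2$.

At an awake step $Z^{a+1}=Z^a(1+\eta\langle p^a,g^a\rangle)$, so $\ln Z^{d+1}\le\eta\sum_a\langle p^a,g^a\rangle$. Together with $\ln(1+z)\ge z/2$ on $[0,1]$, this gives (b).

If the learner ever sleeps, then $q\ln2\le(qk/d)\sum_a\langle p^a,g^a\rangle$. Hence $d\le2k\sum_a\langle p^a,g^a\rangle$, which gives (c). $\square$

Algorithm 1 arranges these learners in a tree over time. Its input is a *segment*: a list of $B$ rounds in increasing order, each with a set $S^t$ of questions already asked. A segment may end with blank rounds, whose gains are zero.

Split the segment recursively into $b\ge2$ equal consecutive parts, down to depth $J$. We identify each node $u$ with its list of rounds. Every node other than the root has $M$ committing learners $E_{u,1},\dots,E_{u,M}$, with parameters $k,q$ and length $|u|$. We require $B/b^J$ to be an integer that is at least $qk$.

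---

**Algorithm 1** Residual Tree

**Input:** answers $x$; a segment with sets $S^t$; parameters $k,q,b,J,M$.

Let $w_{\rm root}$ be uniform on $V$. For $j=1,\dots,J$, and for each node $u$ of depth $j$ from left to right:

1. If $u$ is a first child, set $w_u\leftarrow w_{{\rm parent}(u)}$. Otherwise set $w_u\leftarrow w^+_{u'}$, where $u'$ is the preceding sibling.
2. For every earlier sibling $u'$ and every $s<M$, add the last output of $E_{u',s}$ to $S^t$ for all $t\in u$.
3. For $s=1,\dots,M$, run $E_{u,s}$ from $w_u$ through the rounds $t\in u$ in order. At round $t$, take its output $R$, give it the gains $\delta(F^t,x_{S^t},\cdot)$, and then set $S^t\leftarrow S^t\cup R$.
4. Let $w_u^+$ be the average of the final distributions of $E_{u,1},\dots,E_{u,M}$.

---

The number of questions added to any one set $S^t$ is at most
$$Jq\big(M+(b-1)(M-1)\big),\quad\text{which is at most }2JMq\text{ if }b=2\text{ or }M=1.\tag{2}$$

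A *visit* is a triple $(t,j,s)$, standing for the step of $E_{u,s}$ at round $t$, where $u$ is the node of depth $j$ containing $t$. We write $p$ and $g$ for the learner's distribution and gains at a visit. The *coefficient* $c_u$ is the number of later siblings of $u$, plus one if $u$ is a leaf. Thus $0\le c_u\le b$.

The main result of this section says that all the learners in the tree together pay for finding a good question only once.

**Theorem 1.** *For every $x$, every outcome of the coins, and every $v\in V$,*
$$\sum_{\text{awake visits}}c_u\Big(\tfrac12g(v)-\langle p,g\rangle\Big)\le\frac{MB\ln n}{qk}.$$

*Proof.* Let $Y_u$ be the sum of $\frac12g(v)-\langle p,g\rangle$ over the awake visits at $u$. A learner at depth $j$ has rate $qkb^j/B$. By Lemma 3(b) and concavity of the logarithm,
$$\ln\frac{w_u^+(v)}{w_u(v)}\ge\frac{qkb^j}{MB}\,Y_u.$$

For a leaf $z$, let $\mathrm{Pre}(z)$ consist of $z$, its earlier siblings, and the earlier siblings of its ancestors. By step 1 the following sum telescopes:
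$$\sum_{u\in\mathrm{Pre}(z)}\ln\frac{w_u^+(v)}{w_u(v)}=\ln\frac{w_z^+(v)}{1/n}\le\ln n.$$

A node $u$ of depth $j$ lies in $\mathrm{Pre}(z)$ for a fraction $c_ub^{-j}$ of the leaves $z$. Averaging over the leaves gives $\frac{qk}{MB}\sum_uc_uY_u\le\ln n$. $\square$

## 4 Online Analysis

We apply Algorithm 1 repeatedly, each time to the rounds that remain uncovered.

A *pass* takes a family of disjoint increasing lists of rounds, called *batches*. It cuts each batch into consecutive segments of length $B$, pads the last one with blanks, and runs Algorithm 1 on every segment. Each leaf then produces a new batch, consisting of its nonblank rounds with $F^t(x_{S^t})<1$.

A *cascade* is a sequence of passes, each with its own parameters. It starts from the single batch $(1,\dots,T)$, with every $S^t$ empty. Coins are indexed by the pass, the depth of the node, its rank among its siblings, and $s$. Learners with the same index share coins, and different indices have independent coins.

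**Lemma 4.** *For each $t$ there is a strategy, using only $F^1,\dots,F^{t-1}$ and the coins, with the following behavior on every $x$. In each pass in which $t$ takes part, it asks exactly the questions that the cascade adds to $S^t$, in the order of the additions. Just before visit $(t,j,s)$, it knows the position of $t$ in its segment and the weights of the visited learner, and it has not read that learner's coins.*

*Proof.* We maintain the following invariant at the root of $t$'s segment and after each node containing $t$ is processed. The strategy knows the node's distribution $w$, the rounds $\tau<t$ in the node, and their current sets, and these satisfy $S^\tau\subseteq S^t$. This is trivial at the start of the first pass.

Suppose the invariant holds at the parent of $u$, where $t\in u$. Counting earlier rounds identifies $u$. The strategy first simulates the earlier siblings $u'$ of $u$ from left to right, taking $s=1,\dots,M$ in each. The gains of $E_{u',s}$ are evaluated on sets made of three parts:

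* a set inherited from the parent;
* outputs of the first $M-1$ learners of siblings before $u'$;
* outputs of $E_{u',1},\dots,E_{u',s-1}$.

Inductively all these questions have been asked, so the strategy can compute the gains and weights of $E_{u',s}$. If $s<M$, it then asks that learner's last output, which contains all its earlier outputs. This carries out step 2 for round $t$ and determines $w_u$.

Every round in $u$ receives the same addition in step 2, and the outputs of each learner are nested. So for $\tau<t$ in $u$, the set $S^\tau$ just before its visit to $E_{u,s}$ is contained in the set $S^t$ just before its visit. For $s=1,\dots,M$ in turn, the strategy can therefore compute the gains of $E_{u,s}$ before round $t$, and hence its weights. It then reads the learner's coins and asks its output. No coin index is encountered twice. The invariant now holds at $u$.

At a leaf the strategy can test which earlier rounds are uncovered. This identifies the earlier members of its next batch, and restores the invariant for the next pass. $\square$

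If $t$ does not take part in a pass, then $F^t$ is already covered and the round has ended. In actual play each round has fresh answers and fresh coins. The expected loss of each round is unchanged if all rounds instead use one common $X\sim P$ and common coins. We analyze this coupled process, which by Lemma 4 is the cascade run on $X$.

Define
$$L(k)\triangleq\sum_t\Pr[\ell(F^t,\pi^*,X)>k].$$

**Theorem 2.** *Let $D\ge1$ and $A=128D$. Suppose a pass has $k\le n$,*
$$MJ\ge Ak\Gamma,\qquad qbJ\ge A\ln n,\tag{3}$$
*and either $J\ge A$ or $(J,b)=(1,2)$. Let $N$ be the total length of its segments, including blanks, and let $U$ be the number of rounds it leaves uncovered. Then*
$$\mathbb EU\le\mathbb EN/D+L(k).$$

*Proof.* Fix $(t,j,s)$. Condition on the coins read and the answers received by the strategy of Lemma 4 before this visit, and let $\psi$ be its history. This information determines whether $t$ takes part in the pass, whether the visit is awake, and the values of $c_u$, $p$ and $g=\delta(F^t,\psi,\cdot)$. The strategy has looked at no answers outside $\psi$. So $X$ has conditional law $P(\cdot\mid\psi)$, and the coins of the visited learner are fresh and independent of $X$. We use this observation twice.

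First, let $G$ be the sum of $\langle p,g\rangle$ over all awake visits of the pass. By monotonicity, asking a set $R$ gives an expected relative increase in $F^t$ of at least $\max_{v\in R}g(v)$. By Lemma 3(a), an awake visit therefore gives an expected relative increase of at least $\langle p,g\rangle/2$. Applying Lemma 1 to each participating round,
$$\mathbb EG\le2\Gamma\,\mathbb EN.\tag{4}$$

Second, call a round *missed* if the pass leaves it uncovered although $\ell(F^t,\pi^*,X)\le k$. A missed round is uncovered at each of its visits. Lemma 2, applied at each visit, gives the first inequality in
$$\mathbb E\sum_{\substack{\text{awake visits of}\\\text{missed rounds}}}c_u\ \le\ \mathbb E\sum_{\text{awake visits}}c_u\sum_{v\in\pi^*_k(X)}g(v)\ \le\ 2kb\,\mathbb EG+\frac{2M\ln n}{q}\,\mathbb EN.\tag{5}$$
The second inequality is Theorem 1, summed over the $N/B$ segments and the $k$ questions of $\pi_k^*(X)$. These questions may depend on $X$, because Theorem 1 holds for all $x$ and $v$ simultaneously.

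By Lemma 3(c) there are at most $2kG$ asleep visits. Including them on the left of (5) adds at most $2kb\,\mathbb EG$.

For a position $t$ in a segment, let $\bar c(t)$ be the average of $c_u/b$ over the $J$ nonroot nodes containing it. The coefficients of all its visits sum to $MbJ\,\bar c(t)$. So (3), (4) and (5) give
$$\mathbb E\sum_{t\text{ missed}}\bar c(t)\le\Big(\frac{8k\Gamma}{MJ}+\frac{2\ln n}{qbJ}\Big)\mathbb EN\le\frac{10}{A}\,\mathbb EN.$$

It remains to count the positions with $\bar c(t)<1/8$. If $(J,b)=(1,2)$ there are none. Otherwise, for a uniformly random position, the $J$ values $c_u/b$ are independent, lie in $[0,1]$, and have mean at least $(b-1)/(2b)\ge1/4$. By Hoeffding's inequality, such positions make up at most a fraction $e^{-J/32}\le e^{-4D}$ of each segment.

The expected number of missed rounds is thus at most $(80/A+e^{-4D})\,\mathbb EN\le\mathbb EN/D$. Every other uncovered round has $\ell(F^t,\pi^*,X)>k$. $\square$

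We now choose the parameters. Giving every pass depth of order $\ln n$ would require segments of superpolynomial length. But passes with small $k$ are cheap, so they can afford a large $q$, and by (3) a large $q$ permits a shallow tree.

Fix an integer $\rho\ge4$, and let $D=4\rho$ and $A=128D$. For $r=0,\dots,\lfloor\log_\rho n\rfloor$, cascade $r$ has passes $i=0,\dots,r$. Define
$$a_i=A\rho^i\Gamma,\qquad z_i=\frac{\ln n}{\rho\,2^{r-i}},\qquad y_i=\begin{cases}\lceil z_i\rceil&\text{if }z_i\ge A,\\1&\text{otherwise.}\end{cases}$$
Pass $i$ uses
$$k_i=\rho^i,\quad q_i=A^2\rho\,2^{r-i},\quad J_i=\min(a_i,y_i),\quad M_i=\Big\lceil\frac{a_i}{y_i}\Big\rceil,\quad b_i=\max\Big(2,\Big\lceil\frac{y_i}{a_i}\Big\rceil\Big).$$
Its segment length is $B_i=D\,b_i^{J_i}B_{i+1}$, where $B_{r+1}=A^2\rho n$.

---

**Algorithm 2** Online Replay

In each round $t$, do the following until the round ends.

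1. For $r=0,\dots,\lfloor\log_\rho n\rfloor$, draw fresh coins and follow the strategy of Lemma 4 for cascade $r$. Each cascade starts from the empty history. Repeated questions are answered from memory.
2. Ask all remaining questions.

---

**Theorem 3.** *For every $\xi>0$ there are constants $\rho$ and $C_\xi$ such that, for every prior, every $T$ and all objectives $F^1,\dots,F^T$, Algorithm 2 satisfies*
$$\sum_{t=1}^T\ell(F^t,\pi^t)\le C_\xi\,\Gamma\Big(\min_\pi\sum_{t=1}^T\ell(F^t,\pi)+n^{2+\xi}\Big).$$
*Each round uses $\mathrm{poly}(n,\Gamma)$ arithmetic operations and oracle calls, and consults only the last $O_\xi(n^{2+\xi})$ objectives. The algorithm does not need to know $T$.*

*Proof.* Fix a cascade $r$. We first check the parameters of pass $i$, dropping the subscript.

* If $a\ge y$, then $b=2$, $J=y$ and $a\le MJ\le2a$. Also $J=1$ or $J\ge A$.
* If $a<y$, then $M=1$, $J=a\ge A$ and $y/a\le b\le1+y/a$.

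In both cases $a\le MJ\le2a$, $bJ\ge y$ and $b^J\le e^y$. Since $y\ge z/A$, we have $qbJ\ge qy\ge A\ln n$. Finally $qk\le A^2\rho^{r+1}\le B_{r+1}\le B/b^J$. So the pass is well defined and Theorem 2 applies.

*Segment lengths.* We have $y_i\le z_i+1$ and $\sum_iz_i\le(2/\rho)\ln n$. Therefore
$$B_0\le A^2\rho n\,(4e\rho)^{r+1}n^{2/\rho}\le\bar B\triangleq4eA^2\rho^2\,n^{2+\log_\rho(4e)+2/\rho}.$$
Choose $\rho$ so large that the exponent is at most $2+\xi$. Round $t$ consults only its own segment of the first pass, and it simulates at most $b_iJ_iM_i$ learners in pass $i$. This proves the claims about time and memory.

*Number of questions.* By (2), pass $i$ asks at most $4a_iq_i=4A^3\rho\Gamma\,2^{r-i}\rho^i$ questions. Since $\rho\ge4$, cascade $r$ asks at most $K\Gamma\rho^r$ questions, where $K=8A^3\rho$.

*Uncovered rounds.* Let $N_i$ and $U_i$ be the quantities of Theorem 2 for pass $i$. This pass has $N_ib_i^{J_i}/B_i=N_i/(DB_{i+1})$ leaves, and each leaf causes fewer than $B_{i+1}$ blanks in the next pass. So $N_{i+1}\le U_i+N_i/D$. Setting $N_{r+1}=U_r$, Theorem 2 gives
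$$\mathbb EN_{i+1}\le\frac{\mathbb EN_i}{2\rho}+L(\rho^i)\qquad(0\le i\le r).$$
Since $N_0\le T+\bar B$, the expected number $f_r$ of rounds that cascade $r$ leaves uncovered satisfies
$$f_r\le\frac{T+\bar B}{(2\rho)^{r+1}}+\sum_{i\le r}\frac{L(\rho^i)}{(2\rho)^{r-i}}.$$

*Total loss.* A round continues past cascade $r$ only if that cascade leaves it uncovered. The next stage, whether it is cascade $r+1$ or step 2, asks at most $K\Gamma\rho^{r+1}$ questions. Hence
$$\sum_t\ell(F^t,\pi^t)\le K\Gamma\Big(T+\sum_r\rho^{r+1}f_r\Big)\le K\Gamma\Big(2T+\bar B+2\rho\sum_i\rho^iL(\rho^i)\Big).$$
For any $\ell$, the powers of $\rho$ below $\ell$ sum to at most $2\ell$. So $\sum_i\rho^iL(\rho^i)\le2\,\mathrm{OPT}$. As $T\le\mathrm{OPT}$, the total loss is at most $K\Gamma\big((4\rho+2)\mathrm{OPT}+\bar B\big)$. $\square$

We close this section with three variations.

**Adaptive Adversaries** The law of $\pi^t$ depends only on $F^1,\dots,F^{t-1}$, and (1) holds for every sequence. It therefore also holds when $F^t$ is chosen in response to earlier rounds, with $\mathrm{OPT}$ evaluated on the realized sequence of objectives.

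**Arbitrary Priors** Suppose each $F^t$ is only monotone and submodular as a function of question–answer pairs. Assume it is normalized, equals $1$ on all complete assignments, and has rational values outside $(1-\epsilon,1)$. Let $P$ be any explicitly listed rational prior, with smallest nonzero probability $p_{\min}$. Grammel et al. [8, Lemma 3] prove that
$$\tilde F^t(\psi)=1-(1-F^t(\psi))\Pr[\psi\subseteq X]$$
is adaptive submodular. It has the same cover times as $F^t$, and granularity $\epsilon p_{\min}$. So Theorem 3 holds with $\Gamma=\lceil1+\ln\frac1{\epsilon p_{\min}}\rceil$, however the answers are correlated.

**Adversarial Targets** In the setting of [3] there is no prior. Instead the adversary chooses the answers $x^t$ from a known class $\mathcal H\subseteq\Sigma^V$ of size $m$. It also chooses a normalized monotone submodular set function $F^t$, with $F^t(V)=1$ and no value in $(1-\epsilon,1)$. The sequence is fixed in advance, and $(x^t,F^t)$ is revealed after round $t$. Here $\mathrm{OPT}=\min_\pi\sum_t\ell(F^t,\pi,x^t)$.

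Regret must now grow linearly with $m$ (Section 5). We can therefore afford separate learners for each hypothesis, and we recover the offline ratio of [7].

**Theorem 4.** *Let $\Lambda=\lceil1+\ln(m/\epsilon)\rceil$. There is an algorithm using $\mathrm{poly}(n,m,\Lambda)$ time per round whose expected total loss is $O(\Lambda)(\mathrm{OPT}+mn^2\ln n)$.*

*Proof.* A round has phases $r=0,\dots,\lfloor\log_2n\rfloor$, where phase $r$ has $64\cdot2^r\Lambda$ positions. After the last phase, ask all remaining questions. For each position $i$ and each $y\in\mathcal H$, keep multiplicative weights as in Section 3, with a uniform start, rate $1$ and no sleeping.

At position $i$, let $S$ be the set asked so far and $Y$ the set of hypotheses consistent with the answers. Choose $y\in Y$ uniformly, and sample a question from the weights for $(i,y)$.

After the round, update each position that was reached with $F^t(S)<1$. Let $h(v)$ be the mean of two numbers: the relative increase of $F^t$ from adding $v$ to $S$, and the fraction of $Y$ that disagrees with $x^t$ on $v$. Give gains $h/|Y|$ to every $(i,y)$ with $y\in Y$.

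Suppose $\pi^*$ covers round $t$ within its first $k$ questions $v_1,\dots,v_k$. Let $a$ be the first index at which $v_1,\dots,v_a$ eliminate at least half of $Y$, or $a=k$ if there is no such index. Then $\sum_{j\le a}h(v_j)\ge1/4$, by the union bound in the first case and by submodularity in the second. For at least half of the $y\in Y$, the run of $\pi^*$ on $y$ begins with $v_1,\dots,v_a$. Hence
$$\frac1{|Y|}\sum_{y\in Y}\sum_{v\in\pi_k^*(y)}h(v)\ge\frac18.$$

Let $G_i$ be the expected sum, over rounds, of $h$ at the question asked in position $i$. Let $f_r$ be the expected number of rounds uncovered after phase $r$, with $f_{-1}=T$. Let $L(k)$ count the rounds in which $\pi^*$ needs more than $k$ questions. Sum Lemma 3(b) over $y\in\mathcal H$ and $v\in\pi^*_{2^r}(y)$. For each position $i$ of phase $r$ this gives
$$f_r-L(2^r)\le16\cdot2^r(G_i+m\ln n).$$

Within a round the eliminated fractions sum to at most $\ln m$. With Lemma 1, this shows that the $G_i$ of phase $r$ sum to at most $\Lambda f_{r-1}$. Averaging over the phase,
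$$f_r\le f_{r-1}/4+L(2^r)+16\cdot2^rm\ln n.$$
Multiplying by $2^r$ and summing gives $\sum_{r\ge0}2^rf_r=O(\mathrm{OPT}+mn^2\ln n)$. The expected loss is $O(\Lambda)(T+\sum_{r\ge0}2^rf_r)$. $\square$

## 5 Synthetic Examples

### 5.1 Fixed Orders and Bandit Feedback

Consider stochastic set cover with questions $0,\dots,n-1$ and elements $1,\dots,n-1$. Question $v\ge1$ has only one possible answer and covers element $v$. Question $0$ has a uniform answer $a\in\Sigma$ and covers every element except $\sigma(a)$. In every round the objective is the fraction of elements covered, so $\epsilon=1/(n-1)$.

An adaptive strategy needs two questions. Every strategy must ask $\sigma(a)$, so if $\sigma$ is balanced, every fixed order has loss at least $n/2$. The average loss of Algorithm 2 is $O_\xi(\ln n)$ once $T\ge n^{2+\xi}$.

This example also shows why we need oracles for past objectives. Choose $\sigma$ uniformly at random, with $|\Sigma|\ge2T$. Suppose the learner sees objective values only on the histories it generates. In each round, with probability at least $1/2$, the answer $a$ has not occurred before. The learner must then search blindly for $\sigma(a)$. Its expected total loss is at least $nT/4$, while $\mathrm{OPT}\le2T$.

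### 5.2 Adversarial Answers

Let question $0$ have answer $t$ in round $t$, and let all other answers be constant, so that $m=T$. Let $F^t(S)=1$ if $v^t\in S$ and $F^t(S)=0$ otherwise, where the $v^t$ are independent and uniform in $\{1,\dots,n-1\}$.

In hindsight one tree covers every round in two questions. Any learner needs at least $n/2$ in expectation. For $\alpha\le n/8$, its expected loss thus exceeds $\alpha\,\mathrm{OPT}$ by at least $nm/4$. So the common prior cannot be dropped from Theorem 3, and the linear dependence on $m$ in Theorem 4 is necessary.

### 5.3 Set Cover

Take $|\Sigma|=1$ and repeat a single set cover instance with $1/\epsilon$ elements. An efficient learner with ratio $o(\ln1/\epsilon)$ and a polynomial additive term would, within polynomially many rounds, find an $o(\ln1/\epsilon)$-approximate cover with constant probability. Approximating set cover within $(1-c)\ln(1/\epsilon)$ is NP-hard for every $c>0$ [24]. So the ratio in Theorem 3 is optimal up to a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

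## 6 Open Problems

Our constant $C_\xi$ is large, and we make no claim that Algorithm 2 is practical. We do not know whether the leading constant $4$ of [1, 4] can be attained online against adaptive strategies. We also do not know whether replay can give the ratio $1-1/e$ for online adaptive submodular maximization, where a constant factor increase in the number of questions is not allowed.
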